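# Nearly linear convergence is optimal for gradient EM on overparameterized Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Charisopoulos and Fazel showed that interleaving short and long gradient steps fits an overparameterized Gaussian mixture to accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ local iterations. We prove that no choice of stepsizes improves this order in the worst case. We construct well-separated mixtures with $\mathrm{polylog}(1/\varepsilon)$ components on which every local run of gradient EM needs $\Omega(\log^2(1/\varepsilon))$ iterations. The stepsizes may be arbitrary real numbers chosen with full knowledge of the instance. A matching upper bound holds with constants independent of the dimension and the number of components. A variant of the construction has uniform student weights and also covers over-relaxed EM. Finally, we treat a fixed instance with one teacher and two students. If nonnegative stepsizes are applied with relative noise $\sigma$, the best adaptive rule has loss $\sigma^{\Theta(\sqrt t)}$ after $t$ steps.

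## 1 Introduction

We consider fitting a *teacher* mixture $p^\star$ with a larger *student* mixture $p_\mu$:
$$
p^\star=\sum_{\ell=1}^m\pi^\star_\ell\,\phi(\cdot\mid\mu^\star_\ell),\qquad p_\mu=\sum_{i=1}^n\pi_i\,\phi(\cdot\mid\mu_i),\qquad n>m .
$$
Here $\phi(\cdot\mid\mu)$ is the density of $\mathcal N(\mu,I_d)$. With the weights $\pi$ fixed, population gradient EM is gradient descent on $\mathcal L(\mu)=D_{\rm KL}(p^\star\|p_\mu)$:
$$
\mu^{(t+1)}=\mu^{(t)}-\eta_t\nabla\mathcal L(\mu^{(t)}).\tag{1}
$$

Extra students help gradient EM find the teacher from a random start [2, 3]. They also make the Hessian singular at the solution, so that constant stepsizes converge at a polynomial rate [4]. Wang, Charisopoulos and Fazel [1] showed that varying $\eta_t$ removes most of this slowdown. They proved that $\mathcal L$ grows quartically along a *ravine* and applied the GDPolyak method of Davis, Drusvyatskiy and Jiang [5].

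### 1.1 Our contributions

The guarantee in [1] is *nearly* linear. It uses $O(\log(1/\varepsilon))$ epochs of $O(\log(1/\varepsilon))$ steps, which gives loss $e^{-c\sqrt T}$ after $T$ steps. This leaves a question:

> *Can a better stepsize rule bring the rate from $e^{-c\sqrt T}$ to $e^{-cT}$?*

We show that it cannot, either uniformly over mixtures or robustly on a fixed one. We prove:

1. An $\Omega(\log^2(1/\varepsilon))$ lower bound for local runs with arbitrary real stepsizes, for gradient EM and for over-relaxed EM (Theorem 3.1).
2. A matching upper bound whose constants and basin of attraction do not depend on $m$, $n$ or $d$ (Theorem 3.3).
3. The optimal rate $\sigma^{\Theta(\sqrt t)}$ under stepsize noise on the two-student example of [1], with no locality restriction in the lower bound (Theorem 3.4).

**Notation and basic constructions.** We write $L=\log(1/\varepsilon)$. An *instance* consists of a teacher, positive student weights, and a partition $[n]=\bigsqcup_\ell S_\ell$ into nonempty clusters. Its *separation* is $\min_{k\ne\ell}\|\mu_k^\star-\mu_\ell^\star\|$. Its weight mismatch, and the error of a point $\mu$, are
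$$
\Delta_\pi=\max_\ell\frac{|\sum_{i\in S_\ell}\pi_i-\pi^\star_\ell|}{\pi^\star_\ell},\qquad \operatorname{err}(\mu)=\max_\ell\max_{i\in S_\ell}\|\mu_i-\mu^\star_\ell\| .
$$
A run is *$R$-local* if all its iterates have error at most $R$.

Let $\psi_i=\pi_i\phi(\cdot\mid\mu_i)/p_\mu$ be the responsibilities, so that $\nabla_i\mathcal L=\mathbb E_{p^\star}[\psi_i(X)(\mu_i-X)]$. *Over-relaxed EM* is the update $\mu_i\leftarrow\mu_i-\gamma_t\nabla_i\mathcal L/\mathbb E_{p^\star}\psi_i$. Taking $\gamma_t=1$ gives EM.

## 2 Related work

**EM and long steps for Gaussian mixtures.** Dwivedi et al. [4] proved polynomial lower bounds for EM on overspecified mixtures. Long steps escape those bounds. When two students are constrained to be symmetric, Polyak steps [7] and exponentially growing steps [8] need only logarithmically many iterations. That constraint removes the directions of quadratic growth, which are essential to our lower bounds. Adaptive relaxation factors for EM were studied in [9].

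**Ravines and fourth-order growth.** The bound $O(\log^2(1/\varepsilon))$ is due to [5]. Davis and Drusvyatskiy [6] gave a short proof for convex functions. Our upper bound follows their Lyapunov approach and uses a gradient identity from [2]. We know of no earlier result showing that the second logarithm is necessary, for mixtures or for general functions.

**Lower bounds for stepsize schedules.** Recent lower bounds for smooth convex optimization [10–12] fix a schedule and then choose a hard function. Such bounds need not survive adaptivity [13]. Here the instance is chosen first. Bounding long steps through the polynomial $\prod_t(1-\eta_t\lambda)$ is a known technique, used in particular by Tsai et al. [10]. Kelner et al. [14] used potential theory to show that gaps between curvature scales cost logarithmic factors. Lemma B.1 is a nonlinear version of these arguments. The main new ingredient is the potential argument in Lemma B.3.

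## 3 Main results

We first explain the mechanism on a model problem. We then treat exact stepsizes on a family of mixtures, and noisy stepsizes on one mixture. Proofs are in the appendix.

### 3.1 Where the second logarithm comes from

A gradient step of size $\gamma$ on $\lambda a^2/2+b^4/4$ acts by
$$
a\mapsto(1-\gamma\lambda)a,\qquad b\mapsto(1-\gamma b^2)b .
$$
Halving $b$ at scale $e^{-x}$ calls for $\gamma\approx e^{2x}$. This multiplies $a$ by about $e^{2x}$, and undoing the damage takes about $x$ short steps. Summing over $x\le L$ suggests $L^2$ steps.

The heuristic fails for exact stepsizes, since $\gamma=1/\lambda$ followed by $\gamma=1/b^2$ solves the problem. The same happens for two students fitting a univariate Gaussian (Appendix D). We rule out such cancellations in two ways: by using many components, or by perturbing the stepsizes.

### 3.2 Arbitrary stepsizes

**Theorem 3.1 (Lower bound).** *There are constants $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $d\ge1$ and $L^2\le R\le\exp(L^{1/3})$. There is an instance with*
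$$
m\le L^{28},\qquad |S_\ell|\le2,\qquad \Delta_\pi=0,
$$
*and a point $\mu^{(0)}$ of error $\varepsilon^{1/10}$, such that every $R$-local run of (1) from $\mu^{(0)}$, with any real stepsizes, satisfies*
$$
\mathcal L(\mu^{(T)})\le\varepsilon\quad\Longrightarrow\quad T\ge c\log^2(1/\varepsilon).
$$
*The instance can be chosen in either of two ways.*

*(a) The student weights are within a factor $2$ of each other. The teacher means may be any $m$ points with separation at least $10R$.*

*(b) The student weights all equal $1/n$, and the separation is at least a prescribed constant $\Delta_0$, on which $c$ and $\varepsilon_0$ then depend. In this case the bound also holds for over-relaxed EM with any real relaxation factors.*

The run starts at distance $\varepsilon^{1/10}$ and may travel a distance $R\gg1$. Neither the loss nor the error has to be monotone.

**Remark 3.2 (The setting of [1]).** In (a), take $d=m$ and let the teacher means be $Cm$ times the standard basis vectors, for a large constant $C$. This teacher satisfies Assumption 1 of [1]. We may take $R$ to be a tenth of the separation.

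The proof of (a) also allows any student weights that are constant on clusters and have $\Delta_\pi\le1/2$. Hence reaching the floor $O(\Delta_\pi^2)$ of [1] can require $\Omega(\log^2(1/\Delta_\pi))$ steps.

The next result shows that the bound is tight, and that it does not come from growing condition numbers.

**Theorem 3.3 (Matching upper bound).** *For every integer $q\ge2$ there are $r_q,C_q,\varepsilon_q>0$ such that, for each $\varepsilon\le\varepsilon_q$, one list $\gamma_0,\dots,\gamma_{T-1}>0$ with $T\le C_qL^2$ has the following property. Take any instance, in any dimension, with $\Delta_\pi=0$, $|S_\ell|\le q$, $\max_i\pi_i\le q\min_i\pi_i$, and separation at least $10\max\{L^2,\log(qn)\}$. If $\operatorname{err}(\mu^{(0)})\le r_q$, then (1) with $\eta_t=n\gamma_t$ is $1$-local and $\mathcal L(\mu^{(T)})\le\varepsilon$.*

This class contains the instances of Theorem 3.1(a). Its worst-case local complexity is therefore $\Theta(\log^2(1/\varepsilon))$. Knowing the instance saves at most a constant factor over a fixed schedule.

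**Proof sketch for Theorem 3.1.** The instance consists of distant blocks of two kinds.

1. *Guards* have quadratic growth and many different curvatures. They stay bounded only if a long step of size $\gamma$ is paid for with about $\log|\gamma|$ other steps (Lemma B.1).
2. *Pairs* consist of two students straddling one teacher. Their offsets form a fine geometric progression. A method may shrink them one scale at a time. It may also throw many of them outward with one very long step, and then shrink them with cheaper steps.
3. Throwing pairs outward spreads them over three times as many scales, while thinning them by only a constant factor. We track the occupied scales at $O(\log L)$ resolutions. A weighted potential shows that this shortcut saves at most a constant factor (Lemma B.3).

### 3.3 A fixed mixture with inexact stepsizes

Now consider the warm-up example of [1]:
$$
p^\star=\mathcal N(0,I_d),\qquad p_\mu=\tfrac12\mathcal N(\mu_1,I_d)+\tfrac12\mathcal N(\mu_2,I_d).\tag{2}
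$$
A *rule* proposes $\hat\eta_t\ge0$ as a measurable, possibly randomized, function of the whole history. The step applied is $\eta_t=(1+\zeta_t)\hat\eta_t$, where $\zeta_t$ is uniform on $[-\sigma,\sigma]$ and independent of the history and the proposal. Gradients are exact.

**Theorem 3.4 (Optimal rate under stepsize noise).** *Let $0<\sigma\le1/100$.*

*(i) For every rule and every initialization with $\mu_1\ne\pm\mu_2$, almost surely $\mathcal L(\mu^{(t)})\ge\sigma^{81\sqrt t}$ for all large $t$.*

*(ii) Some rule achieves $\mathcal L(\mu^{(t)})\le\sigma^{\sqrt t-5}$ for all $t$, from every initialization of error at most $\sigma$.*

Greater precision thus improves the constant in the exponent, but the power of $t$ remains $1/2$.

### Discussion and future work

The instance in Theorem 3.1 depends on $\varepsilon$. The theorem therefore permits a bound $C(m)\log(1/\varepsilon)$ for exact stepsizes, but forces $C(m)$ to grow at least polynomially in $m$. We have not optimized the exponent $28$. The theorem also leaves open nonlocal runs and random initializations. None of our lower bounds covers methods with momentum.

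# Appendix

## A Background

### A.1 Notation and standing assumptions

We write $x_\pm=\max\{\pm x,0\}$, $\log_\pm x=(\log x)_\pm$ and $\|u\|_\infty=\max_i\|u_i\|$. The symbol $\mathbb E_\ell$ denotes expectation over $X\sim\mathcal N(\mu^\star_\ell,I_d)$. Constants in $\lesssim$ and $O(\cdot)$ depend at most on $\Delta_0$ or $q$. In Appendices A–C, $L$ exceeds a sufficiently large such constant.

Fix $R\ge L^2$ and suppose $\min_i\pi_i\ge e^{-R}$, so that $n\le e^R$. Suppose the teachers, together with their clusters, are grouped into *blocks* such that:

- each block has at most $R$ students, and its teachers are within distance $R$ of each other;
- teachers in different blocks are at least $10R$ apart.

For a block $B$, let $\pi_B^\star$ and $\pi_B$ be its total teacher and student weights. Let $p_B^\star$ and $p_B$ be its normalized teacher and student mixtures, and let $\tilde\psi_i$ be the responsibilities of $p_B$. Set $\varpi=\max_B\pi_B^\star\ge e^{-R}$. The *decoupled loss* is
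$$
F(\mu)=\sum_B\pi_B^\star\,D_{\rm KL}(p^\star_B\|p_B).
$$
For a student $i$ in $B$, Gaussian integration by parts gives, as in [2, 3],
$$
\nabla_iF=\sum_{\ell\in B}\pi_\ell^\star\,\mathbb E_\ell[\tilde\psi_i(\mu_i-X)]=\sum_{\ell\in B}\pi_\ell^\star\,\mathbb E_\ell\Big[\tilde\psi_i\sum_{k\in B}\tilde\psi_k(\mu_k-\mu^\star_\ell)\Big].\tag{3}
$$
We also put $\Psi_i=\sum_{\ell\in B}\pi^\star_\ell\,\mathbb E_\ell\tilde\psi_i$.

### A.2 Auxiliary results

**Lemma A.1 (Decoupling).**

*(i) On $\{\operatorname{err}\le R+1\}$, the maps $F$, $\Psi_i$ and $\nabla F$ are Lipschitz for $\|\cdot\|_\infty$, with constants $3R$, $8R$ and $\varpi R^3$ respectively.*

*(ii) On $\{\operatorname{err}\le R\}$,*
$$
\|\nabla\mathcal L-\nabla F\|_\infty\le e^{-R^2},\qquad|\mathbb E_{p^\star}\psi_i-\Psi_i|\le e^{-R^2},\qquad\mathcal L\ge F-e^{-R^2}.
$$

*(iii) If $\Delta_\pi=0$, then $\mathcal L\le F$.*

*Proof.* (i) In (3) we have $\|\mu_k-\mu_\ell^\star\|\le3R$, so $\sum_i\|\nabla_iF\|\le3R$. Now differentiate in a direction $u$ with $\|u\|_\infty\le1$. The derivatives of the responsibilities satisfy
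$$
\mathbb E_\ell\sum_{k\in B}|\partial_u\tilde\psi_k|\le2\,\mathbb E_\ell\max_{k\in B}|\langle u_k,X-\mu_k\rangle|\le2(R+3R).
$$
This bounds $\partial_u\Psi_i$. With (3) it gives $\|\partial_u\nabla_iF\|\le\varpi(48R^2+1)$.

(ii) Fix a teacher $\ell$ in a block $B$, and translate it to the origin. Take $j\in S_\ell$ and a student $k$ outside $B$. Then $\rho_k:=\|\mu_k\|\ge9R\ge9\|\mu_j\|$, so
$$
\mathbb E_\ell\sqrt{\frac{\phi(X\mid\mu_k)}{\phi(X\mid\mu_j)}}=\exp\Big(\frac{\|\mu_k-\mu_j\|^2}8-\frac{\|\mu_k\|^2-\|\mu_j\|^2}4\Big)\le e^{-\rho_k^2/11}.
$$
Let $Y_k=\pi_k\phi(X\mid\mu_k)/(\pi_Bp_B(X))$ and $Y=\sum_{k\notin B}Y_k$. Since $\pi_j\ge e^{-R}$ and $n\le e^R$, we get
$$
\mathbb E_\ell\sqrt{Y_k}\le e^{-\rho_k^2/12},\qquad\mathbb E_\ell\sqrt Y\le e^{-6R^2}.
$$
For $k\notin B$ we have $\psi_k^2\le\min\{1,Y_k\}^2\le\sqrt{Y_k}$. For $i\in B$ we have $\psi_i=\tilde\psi_i/(1+Y)$, so $(\psi_i-\tilde\psi_i)^2\le\sqrt Y$.

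By Cauchy–Schwarz, every scalar random variable $\chi$ satisfies
$$
\|\mathbb E_\ell[\chi(\mu_i-X)]\|\le(\|\mu_i\|+1)(\mathbb E_\ell\chi^2)^{1/2}.
$$
Hence teacher $\ell$ contributes at most $\pi^\star_\ell e^{-R^2}$ to each of the first two differences in (ii). Summing over $\ell$ proves these two bounds.

For the third, use $p^\star\ge\pi_B^\star p_B^\star$, $p_\mu=\pi_Bp_B(1+Y)$ and $\log(1+Y)\le\sqrt Y$. These give
$$
\mathcal L\ge F+\sum_B\pi_B^\star\log(\pi_B^\star/\pi_B)-e^{-6R^2},
$$
and the middle term is nonnegative.

(iii) This is joint convexity of the KL divergence. ∎

**Lemma A.2 (Trajectory comparison).** *Let $\mu^{(t)}$ and $\nu^{(t)}$ be gradient descent runs on $\mathcal L$ and $F$ with the same start and stepsizes. Let $T\le L^{5/2}$. Suppose that for each $t<T$ we have $\varpi|\eta_t|\le e^L$, and either $\operatorname{err}(\mu^{(t)})\le R$ or $\operatorname{err}(\nu^{(t)})\le R-1$. Then*
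$$
\mathsf d_t:=\|\mu^{(t)}-\nu^{(t)}\|_\infty\le e^{-R^2/2}\qquad\text{for all }t\le T.
$$

*Proof.* We use induction on $t$. While $\mathsf d_t\le1$, Lemma A.1 applies and gives
$$
\mathsf d_{t+1}\le\mathsf d_t+|\eta_t|(\varpi R^3\mathsf d_t+e^{-R^2}).
$$
In particular,
$$
\mathsf d_{t+1}\le G\,(\mathsf d_t+e^{R-R^2}),\qquad G:=e^LR^{40}.\tag{4}
$$
So $\mathsf d_{t+1}\le TG^Te^{R-R^2}$. This is at most $e^{-R^2/2}$, because $R\ge L^2$ implies $T\log G\lesssim R^{7/4}$. ∎

## B The lower bound for arbitrary stepsizes

### B.1 The construction

Fix a unit vector $v$, and set
$$
\Lambda=\frac L{10},\qquad N=\lceil L^2\rceil,\qquad K=\Big\lceil\frac{\log\Lambda}{\log(8/7)}\Big\rceil,\qquad\delta=\frac{34^{-K}}{400},\qquad J=\lceil3\Lambda/\delta\rceil .
$$
Below, $Z$ normalizes the weights and $\gamma_t=\eta_t/Z$. Positions are relative to the center of each block. The centers are arbitrary, subject to the separation required in Appendix A.1.

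We use one computation twice. Suppose a block has teacher mass $1/Z$ at each of $\pm\theta v$, and two equally weighted students at $\pm uv$. Their responsibilities are $\frac12(1\pm\tanh(u\langle v,X\rangle))$. By (3), gradient descent on $F$ preserves this form and acts by
$$
u\mapsto u-\gamma\big(u-\mathbb E[\xi\tanh(u\xi)]\big),\qquad\xi\sim\mathcal N(\theta,1).\tag{5}
$$

**Pairs.** For each $0\le j\le J$, take a block with one teacher of weight $2/Z$ at its center. Give it two students of weight $1/Z$ at $\pm b_jv$, with $b_j^{(0)}=e^{-\Lambda-j\delta}$. By (5) with $\theta=0$ and integration by parts,
$$
b\mapsto b\,(1-\gamma\kappa(b)),\qquad\kappa(b)=\mathbb E\tanh^2(b\xi),\quad\xi\sim\mathcal N(0,1).\tag{6}
$$
The block contributes $\frac2Z\int_0^{|b|}u\kappa(u)\,du$ to $F$. The function $\kappa$ is even and satisfies
$$
\frac{b^2}{1+3b^2}\le\kappa(b)\le b^2,\qquad0\le b\kappa'(b)\le2\kappa(b).\tag{7}
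$$
The first inequality follows from $\tanh^2z\ge z^2/(1+z^2)$ and Cauchy–Schwarz. The others follow from $0\le z\tanh'z\le\tanh z\le z$ for $z\ge0$.

**Guards.** For each $k\in[N]$ and each integer $0\le j\le L^3$, we take a block described by an offset $a$, with initial value $a_{kj}^{(0)}=e^{-\Lambda-j}$. Gradient descent on $F$ will act by
$$
a\mapsto a-\gamma g_k(a),\qquad g_k(a)=\lambda_ka+O(a^2),\qquad\lambda_k=\lambda_0+hk/N\in(0,2],\tag{8}
$$
where $\lambda_0$ and $h\in(0,1]$ are constants.

In case (a), take $\lambda_0=h=1$. The block has one teacher at its center and one student at $av$, both of weight $\lambda_k/Z$. Then $g_k(a)=\lambda_ka$.

In case (b), the block has teachers at $\pm\theta_kv$ and students at $\pm(\theta_k+a)v$, all of weight $1/Z$. The function $g_k$ is given by (5). It vanishes at the minimizer $a=0$. It satisfies $|g_k''|\le2\mathbb E|\xi|^3$ and $g_k'(0)=\lambda(\theta_k)$, where
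$$
\lambda(\theta)=1-\mathbb E[\xi^2\operatorname{sech}^2(\theta\xi)]\in[1-\theta^{-2},1).
$$
The function $\lambda$ is continuous, is less than $1$, and tends to $1$. So on some compact subset of $[\max\{\Delta_0,2\},\infty)$ it takes every value in some interval $[\lambda_0,\lambda_0+h]$. Choose $\theta_k$ there with $\lambda(\theta_k)=\lambda_k$.

Since $\log34/\log(8/7)<26.5$, we have $J\lesssim L^{27.5}$. Hence $m\le L^{28}$, $Z\le2L^{28}$ and $\varpi=2/Z$. The assumptions of Appendix A.1 hold, and the initial error is $e^{-\Lambda}=\varepsilon^{1/10}$.

### B.2 Guards limit the long steps

**Lemma B.1.** *Let $T\le N/4$ and $|\gamma_t|\le e^{7\Lambda}$ for $t<T$. Suppose all guard offsets have modulus at most $R+1$ up to time $T$. Then*
$$
\sum_{t<T:\ \log|\gamma_t|>\sqrt\Lambda}\log|\gamma_t|\lesssim\Lambda+T .
$$

*Proof.* We first choose a curvature. Call $k$ *resonant* if $|\lambda_k-1/\gamma_t|<h/N$ for some $t<T$ with $\gamma_t\neq0$. At most $2T\le N/2$ indices are resonant. All others satisfy
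$$
|1-\gamma_t\lambda_k|\ge h|\gamma_t|/N\qquad\text{for all }t<T.\tag{9}
$$

For each $t$, the sum of $\log_-|1-\gamma_t\lambda_k|$ over nonresonant $k$ is $O(N)$. If $|\gamma_t|\le1/4$, each term is at most $\log2$. Otherwise, the $i$-th nonresonant curvature on either side of $1/\gamma_t$ is at distance at least $ih/N$ from it. The sum is then at most
$$
N\log4+2\sum_{i=1}^N\log\frac N{ih}\lesssim N.
$$
Averaging gives a nonresonant $k$ for which $l_t:=\log|1-\gamma_t\lambda_k|$ satisfies $\sum_{t<T}(l_t)_-\lesssim T$. Fix this $k$, and define
$$
p_t=\prod_{s<t}(1-\gamma_s\lambda_k),\qquad M_t=\max\{e^\Lambda,|p_0|,\dots,|p_t|\}.
$$

Next we show that $M_t$ cannot jump. Fix $t<T$. Since $\Lambda\le\log M_t\le L^3/2$, some guard of curvature $\lambda_k$ has
$$
\frac1{eN^3M_t}\le a^{(0)}\le\frac1{N^3M_t}.
$$
We claim that the ratio $a^{(s)}/(p_sa^{(0)})$ lies in $[1/2,2]$ for all $s\le t+1$. If this holds at a time $s\le t$, then $|a^{(s)}|\le2N^{-3}$. By (8) and (9), the next step multiplies the ratio by $1+O(N^{-2})$. There are at most $N$ steps, so the claim follows by induction. Since $|a^{(t+1)}|\le R+1$, we obtain
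$$
|p_{t+1}|\le e^{y_0}M_t,\qquad y_0:=\log\big(2eN^3(R+1)\big)\lesssim\Lambda^{1/3}.
$$

Finally, put $D_t=\log(M_t/|p_t|)\ge0$. Then $D_0=\Lambda$ and $D_{t+1}=(D_t-l_t)_+$. The last display says that $l_t\le D_t+y_0$. Checking the cases $l_t\le0$, $0<l_t\le y_0$ and $l_t>y_0$ gives
$$
D_{t+1}\le D_t+(l_t)_--(l_t-y_0)_+ .
$$
Summing yields $\sum_t(l_t-y_0)_+\lesssim\Lambda+T$. By (9), $l_t-y_0\ge\frac12\log|\gamma_t|$ whenever $\log|\gamma_t|>\sqrt\Lambda$. ∎

### B.3 Pairs require long steps

The *depth* of an offset $b\ne0$ is $-\log|b|$. By (6), a step of size $\gamma$ acts on depths by
$$
H(z)=z-\log|1-s(z)|,\qquad s(z)=\gamma\kappa(e^{-z}).
$$
Points with $s(z)=1$ are discarded. Put $y=\frac12\log_+|\gamma|$. By (7), $|s|$ is nonincreasing, and
$$
|s(z)|\le e^{2(y-z)},\qquad|s'|\le2|s|,\qquad|H'|\le1+\frac{2|s|}{|1-s|}.\tag{10}
$$

Call a set $A\subset\mathbb R$ *$(\rho,x)$-dense* if every $z\ge x$ is within $\rho\,(1+e^{2(x-z)})$ of a point of $A$. The next lemma gives two ways to carry density through a step. The first keeps the resolution $\rho$ and gives up the shallow depths. The second gains depths at a coarser resolution.

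**Lemma B.2 (Transport of density).** *Let $A$ be $(\rho,x)$-dense, with $x\ge0$ and $\rho\le1/400$.*

*(i) $H(A)$ is $(\rho,x')$-dense for $x'=\frac12\log(e^{2x}+100e^{2y})$.*

*(ii) If $x\le y-2$, then every $z'\ge3x-2y+3$ is within $34\rho$ of a point of $H(A)$.*

*Proof.* (i) Let $z'\ge x'$. Put $w=e^{2(x-z')}$ and $u=e^{2(y-z')}$, so that $w+100u=e^{2(x'-z')}\le1$. On $[z'-1,z'+1]$ we have $|s|\le e^2u$. Hence $|H(z)-z|\le8u$ and $|H'|\le1+16u$ there.

By the intermediate value theorem, $H(z)=z'$ for some $z$ with $|z-z'|\le8u$. We have
$$
e^{2(x-z)}\le we^{16u}\le w+20u\le1.
$$
So $z\ge x$, and some $\alpha\in A$ has $|\alpha-z|\le\rho(1+w+20u)$. Therefore
$$
|H(\alpha)-z'|\le\rho(1+16u)(1+w+20u)\le\rho(1+w+100u).
$$

(ii) Now $|\gamma|=e^{2y}$, and (7) gives $|s(z)|\ge e^{2(y-z)}/4$ for $z\ge0$. Thus $|s(x)|>2$ and $H(x)\le3x-2y+\log8\le z'$.

We claim that $z'=H(z)$ for some $z\ge x$ with $s(z)\notin(1/3,7/6)$. If $\gamma<0$, this follows from continuity of $H$ and $H(z)\to\infty$. If $\gamma>0$, choose $x<z_1<z_2$ with $s(z_1)=7/6$ and $s(z_2)=1/3$. The two-sided bounds on $s$ give $e^{2(z_2-z_1)}\le14$. Hence
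$$
H(z_2)=z_2+\log\tfrac32\le z_1+\log6=H(z_1).
$$
So the images of $[x,z_1]$ and $[z_2,\infty)$ together cover $[H(x),\infty)$. This proves the claim.

Some $\alpha\in A$ is within $2\rho$ of $z$. Between $z$ and $\alpha$, the function $s$ changes by a factor in $[e^{-0.01},e^{0.01}]$, so it avoids $(1/2,8/7)$. By (10), $|H'|\le17$ there. ∎

**Lemma B.3.** *Let $T\le N$ and $|\gamma_t|\le e^{7\Lambda}$ for $t<T$. Suppose all pair offsets have modulus at most $R+1$ up to time $T$, and at most $e^{-2\Lambda}$ at time $T$. Then*
$$
\Lambda^2\lesssim T+\frac1\Lambda\sum_{t<T}(\log_+|\gamma_t|)^2 .
$$

*Proof.* Run (6) from $e^{-\Lambda-j\delta}$ for all $j>J$ as well. These extra offsets start below $e^{-4\Lambda}$. They stay below $2e^{-4\Lambda}$, because while they do, each step multiplies their modulus by at most $1+4e^{-\Lambda}$.

Let $A_t$ be the set of depths of all nonzero offsets at time $t$. Then $A_0$ is $(\delta,\Lambda)$-dense. By the hypotheses and $R\le\exp(L^{1/3})$,
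$$
A_t\subset[-3\Lambda^{1/3},\infty)\quad(t\le T),\qquad A_T\subset[2\Lambda,\infty).\tag{11}
$$

For $0\le k\le K$, we maintain a number $x_k\ge0$ such that $A_t$ is $(34^k\delta,x_k)$-dense. Initially $x_k=\Lambda$. At a step with $y=\frac12\log_+|\gamma_t|$, Lemma B.2 justifies the simultaneous update
$$
x_k'=\begin{cases}(3x_{k-1}-2y+3)_+&\text{if }k\ge1\text{ and }x_{k-1}\le y-2,\\[2pt] \frac12\log(e^{2x_k}+100e^{2y})&\text{otherwise.}\end{cases}
$$
Define the potential
$$
\Phi=\sum_{k=0}^K(7/8)^k\,\omega(x_k),\qquad\omega(x)=(x_+)^3/\Lambda .
$$
For the current step, write $z_k=\omega(x_k)-\omega(y)$ and $z_k'=\omega(x_k')-\omega(y)$. Set $z_{-1}=0$ and $\mathsf c=1+y^2/\Lambda$.

**Claim.** For every $k$,
$$
z_k'\le(z_k)_+-\tfrac87(z_{k-1})_-+O(\mathsf c).\tag{12}
$$

*Proof of the claim.* Suppose first that the second update is used. Either $k=0$ or $x_{k-1}>y-2$, so $(z_{k-1})_-\le6y^2/\Lambda$. With $M=\max\{x_k,y\}$, we have $x_k'\le M+50e^{-2(M-y)}$. Therefore
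$$
z_k'-(z_k)_+=\omega(x_k')-\omega(M)\lesssim\Lambda^{-1}(1+M)^2e^{-2(M-y)}\lesssim\mathsf c ,
$$
which gives (12).

Suppose now that the first update is used, and write $x=x_{k-1}$. Then $x_k'\le y$. Lemma B.2(ii) and (11) imply
$$
3x-2y+4\ge-3\Lambda^{1/3}.
$$
If $x<y/2$, this forces $y\lesssim\Lambda^{1/3}$. Then $(z_{k-1})_-\le\omega(y)\lesssim1$ and $z_k'\le0$, so (12) holds.

If $x\ge y/2$, we use the inequality
$$
\omega(y)-\omega(x)\le\tfrac78\big(\omega(y)-\omega(3x-2y)\big).\tag{13}
$$
For $x\le2y/3$, it reduces to $\omega(x)\ge\omega(y)/8$. For $x=(2+r)y/3$ with $r\in[0,1]$, it follows from
$$
1-\Big(\frac{2+r}3\Big)^3=\frac{19-12r-6r^2-r^3}{27}\le\frac{19}{27}(1-r^3).
$$
Since $\omega(x_k')\le\omega(3x-2y)+9y^2/\Lambda$, (13) gives (12). This proves the claim.

Multiply (12) by $(7/8)^k$ and sum over $k$. The positive and negative parts of $z_k$ recombine for every $k<K$. Thus
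$$
\Phi'-\Phi\le(7/8)^K(z_K)_-+O(\mathsf c)\le y^3/\Lambda^2+O(\mathsf c)\lesssim\mathsf c,
$$
where we used $(7/8)^K\le1/\Lambda$ and $y\le4\Lambda$.

At time $T$, density and (11) force $x_k\ge2\Lambda-1$ for every $k$. So $\Phi$ has grown by at least $\omega(2\Lambda-1)-\omega(\Lambda)\ge\Lambda^2$. Summing the one-step bounds completes the proof. ∎

### B.4 Proof of Theorem 3.1

Consider an $R$-local run of (1) with $\mathcal L(\mu^{(T_0)})\le\varepsilon$. We may assume $T_0\le N/4$. Let $\nu^{(t)}$ be the run on $F$ with the same start and stepsizes. Its offsets follow (6) and (8). Let $T$ be the first $t\le T_0$ with $\max_{j\le J}|b_j^{(t)}|\le e^{-2\Lambda}$, and put $T=T_0$ if there is none.

**The stepsizes are bounded.** We show by induction that $|\gamma_t|\le e^{7\Lambda}$ for $t<T$. Given this for earlier steps, Lemma A.2 yields $\mathsf d_t\le e^{-R^2/2}$. Some pair has $|b_j^{(t)}|>e^{-2\Lambda}$, so (7) gives $Z\|\nabla F(\nu^{(t)})\|_\infty\ge e^{-6\Lambda}/4$. By Lemma A.1,
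$$
Z\|\nabla\mathcal L(\mu^{(t)})\|_\infty\ge e^{-6\Lambda}/5 .
$$
No student moves by more than $2R$ in one step. Hence $|\gamma_t|\le10Re^{6\Lambda}\le e^{7\Lambda}$.

Lemma A.2 now applies up to time $T$. In particular, all offsets have modulus at most $R+1$ up to time $T$.

**The pairs are small at time $T$.** Otherwise $T=T_0$, and by (7) one pair contributes at least $e^{-8\Lambda}/(8Z)$ to $F(\nu^{(T)})$. Lemma A.1 then gives the contradiction
$$
\mathcal L(\mu^{(T_0)})\ge\frac{e^{-8\Lambda}}{8Z}-3Re^{-R^2/2}-e^{-R^2}>e^{-10\Lambda}=\varepsilon .
$$

**Conclusion for gradient EM.** Lemmas B.1 and B.3 both apply. The quantity $(\log_+|\gamma_t|)^2/\Lambda$ is at most $1$ if $\log|\gamma_t|\le\sqrt\Lambda$, and at most $7\log|\gamma_t|$ otherwise. So the lemmas give $\Lambda^2\lesssim T+\Lambda$. Hence $T_0\ge T\gtrsim L^2$.

**Over-relaxed EM.** In case (b) we have $Z=n$. An over-relaxed step is the gradient step with $\eta_t=n\gamma_t$, with its $i$-th block divided by $n\mathbb E_{p^\star}\psi_i$. By symmetry, $\Psi_i(\nu^{(t)})=1/n$. So while $\mathsf d_t\le e^{-R^2/2}$, Lemma A.1 gives, at $\mu^{(t)}$,
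$$
|n\mathbb E_{p^\star}\psi_i-1|\le n(8R\,\mathsf d_t+e^{-R^2})\le\tfrac12 .
$$
Also $\|\nabla_i\mathcal L\|\le4R$ and $n\le R^{15}$. When $\varpi|\eta_t|\le e^L$, the two updates therefore differ by at most $64e^LR^{32}(\mathsf d_t+e^{-R^2})$. Thus (4), and with it Lemma A.2, still holds. The stepsize bound becomes $20Re^{6\Lambda}\le e^{7\Lambda}$, and the rest of the proof is unchanged. ∎

**Remark B.4.** The choice $\kappa(b)=b^2$ also satisfies (7). The same lower bound therefore holds for $R$-local gradient descent on the convex function $\sum_{k,j}\lambda_ka_{kj}^2/2+\sum_jb_j^4/4$.

## C The matching upper bound

*Proof of Theorem 3.3.* Take $R=\max\{L^2,\log(qn)\}$, and let each teacher form its own block. We first analyze gradient descent on $F$.

Fix a cluster $S_\ell$. Write $u_i=\mu_i-\mu^\star_\ell$ and $w_i=\pi_i/\pi_\ell^\star\ge q^{-2}$, and let $f(u)$ be the KL divergence of this block. The cluster runs gradient descent on $f$ with stepsizes $\lambda\gamma_t$, where $\lambda=n\pi_\ell^\star\in[1/q,q^2]$. By (3),
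$$
\nabla_if=\mathbb E[\tilde\psi_i\,\bar u],\qquad\bar u=\sum_k\tilde\psi_ku_k,\qquad X\sim\mathcal N(0,I).
$$
The $u_i$ stay in their initial span, so we may assume $d\le q$. Put $Q=\mathbb E\|\bar u\|^2$. With the Euclidean norm on the stacked vector $u$,
$$
\langle\nabla f,u\rangle=Q,\qquad\|\nabla f\|\le\mathbb E\|\bar u\|\le\sqrt Q.\tag{14}
$$

Let $a=\sum_iw_iu_i$ and $\Sigma=\sum_iw_i(u_i-a)(u_i-a)^{\mathsf T}$. The softmax has bounded second derivatives, so for $\|u\|\le1$,
$$
\tilde\psi_i=w_i(1+\langle u_i-a,X\rangle)+O\big(\|u\|^2(1+\|X\|^2)\big).
$$
It follows that $\bar u=a+\Sigma X+O(\|u\|^3(1+\|X\|^2))$. Hence
$$
\sqrt Q\ge(\|a\|^2+\|\Sigma\|_F^2)^{1/2}-O(\|u\|^3).
$$
Moreover, $\|a\|^2+\operatorname{tr}\Sigma\ge q^{-2}\|u\|^2$. So there is $\bar r=\bar r(q)\le1/2$ such that
$$
\nabla_if=w_ia+O(\|u\|^3),\qquad Q\gtrsim\|u\|^4\qquad\text{whenever }\|u\|\le\bar r.\tag{15}
$$

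We now describe one epoch, starting from $\|u\|\le r\le\bar r$.

**Short steps.** Take $\gamma=q^{-2}$, so that $\lambda\gamma\in[q^{-3},1]$. By (14), such a step does not increase $\|u\|$. By (15), it maps $a$ to $(1-\lambda\gamma\|w\|^2)a+O(r^3)$, where $\|w\|^2\in[1/q,1]$. After $O(\log(1/r))$ such steps we have $\|a\|\lesssim r^3$, and hence $\|\nabla f\|\lesssim r^3$.

**One long step.** Take $\gamma=\beta/r^2$. By (14) and (15), there are $c_1,C_1>0$, depending only on $q$, with
$$
\|u^+\|^2\le\|u\|^2-c_1\beta\|u\|^4/r^2+C_1\beta^2r^2\le r^2\big(\max\{\tfrac12,1-\tfrac{c_1\beta}4\}+C_1\beta^2\big).
$$
The second inequality distinguishes whether $\|u\|^2\le r^2/2$. For a small constant $\beta\le1/(4q^2)$, we get $\|u^+\|\le\rho r$ with $\rho=\rho(q)<1$.

Set $r_q=\bar r/\sqrt q$, and run epochs with $r=\bar r,\rho\bar r,\rho^2\bar r,\dots$ as long as $r>\sqrt\varepsilon/2$. This schedule depends only on $q$ and $\varepsilon$. It has $O(L^2)$ steps and satisfies $\varpi\eta_t\le e^L$.

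By Lemma A.2, the run on $\mathcal L$ is $1$-local and ends with error at most $\sqrt\varepsilon$. Lemma A.1(iii) and convexity of the KL divergence give $\mathcal L\le F\le\frac12\operatorname{err}^2\le\varepsilon$. ∎

## D Inexact stepsizes

### D.1 Dynamics and growth

In example (2), write $\mu_1=a+b$, $\mu_2=a-b$, $\gamma_t=\eta_t/2$ and $\hat\gamma_t=\hat\eta_t/2$. Then
$$
\mathcal L=\tfrac12(\|a\|^2+\|b\|^2)-\mathbb E\log\cosh\langle b,X-a\rangle.\tag{16}
$$
Put $\kappa=\mathbb E\tanh^2\langle b,X-a\rangle$. Since $\tanh$ is odd, increasing and $1$-Lipschitz, $\mathbb E\tanh\langle b,X-a\rangle=-\tau\langle a,b\rangle$ for some $\tau\in[0,1]$. After integration by parts, (1) becomes
$$
a^+=(1-\gamma)a+\gamma\tau\langle a,b\rangle b,\qquad b^+=(1-\gamma\kappa)b+\gamma\tau\langle a,b\rangle a.\tag{17}
$$
If $d=1$ and $|b|<1$, the exact step $\gamma=1/(1-\tau b^2)$ sets $a=0$. At most one more step, with $\gamma=1/\kappa$, then reaches the minimizer.

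For nonzero $a$ and $b$, projecting (17) onto these vectors gives
$$
\|a^+\|\ge|1-\gamma\alpha|\,\|a\|,\qquad\|b^+\|\ge|1-\gamma\beta|\,\|b\|,\tag{18}
$$
where $\alpha=1-\tau\langle a,b\rangle^2/\|a\|^2$ and $\beta=\kappa-\tau\langle a,b\rangle^2/\|b\|^2$. The variance of $\tanh\langle b,X-a\rangle$ is at most $\|b\|^2$, so $\kappa\le\|b\|^2+\tau^2\langle a,b\rangle^2$. Therefore
$$
\alpha\ge1-\|b\|^2,\qquad\beta\le\|b\|^2\qquad\text{whenever }\|b\|\le1.\tag{19}
$$

We also need a global growth bound:
$$
\mathcal L\ge r^4/128,\qquad r=\min\{1,\max_i\|\mu_i\|\}.\tag{20}
$$
To prove it, choose $v$ with $\|v\|\le1$ and $\langle v,\mu_i\rangle=r$ for some $i$. The expectations of $\cos\langle v,X\rangle$ under $p^\star$ and $p_\mu$ differ by at least $\frac12e^{-1/2}(1-\cos r)\ge r^2/8$. Pinsker's inequality gives (20).

### D.2 Proof of Theorem 3.4(i)

By (18), $a_t$ and $b_t$ are almost surely nonzero for all $t$. Set
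$$
P=\log(1/\sigma),\qquad x_t=-\log\|b_t\|,\qquad V_t=\log_-|1-\gamma_t\alpha_t|,\qquad W_t=\log_-|1-\gamma_t\beta_t| .
$$

**Noise prevents cancellation.** For every real $s$ and $u>0$,
$$
\mathbb P\big(|1-s(1+\zeta_t)|\le u\big)\le3u/\sigma.
$$
This is trivial for $u>1/2$. For $u\le1/2$, the event forces $s\ge1/3$ and confines $\zeta_t$ to an interval of length $6u$.

Integrating this tail shows that $e^{V_t/2}$ and $e^{W_t/2}$ have conditional means at most $2\sqrt{3/\sigma}\le e^P$, given the history and $\hat\gamma_t$. Suppose at most $k$ steps are selected, each before its noise is drawn. Then $\exp\sum(W_t/2-P)$, summed over the selected steps, is a supermartingale. Hence
$$
\mathbb P\Big(\sum_{\text{selected}}W_t>w\Big)\le e^{kP-w/2}.\tag{21}
$$
The same bound holds for $V_t$.

**Counting long steps.** Fix a large integer $D>x_0$, and put
$$
T=\lfloor D^2/(100P^2)\rfloor,\qquad k=\lfloor D/(12P)\rfloor .
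$$
Call a step $t<T$ *long* if $x_t\ge D$ and $\hat\gamma_t\ge e^D$. By (21), the following all hold except with probability $Te^{P-D/6}+e^{-D/12}+e^{-PT}$:

- $W_t\le D/3$ for every $t<T$;
- the sum of $W_t$ over the first $k$ long steps is at most $D/3$;
- $\sum_{t<T}V_t\le4PT$.

The failure probabilities are summable in $D$. By the Borel–Cantelli lemma, almost surely these events hold for all large $D$. Fix such a $D$.

Suppose that $x_{t^*}\ge2D$ for some $t^*\le T$. Let $s$ be the last time before $t^*$ with $x_s<D$. Then $x_{s+1}\le4D/3$. By (19) and $\gamma_t\ge0$, each later step before $t^*$ that is not long has $\gamma_t\beta_t\le2e^{-D}$. Together these steps raise $x$ by at most $4Te^{-D}\le1$. If at most $k$ long steps preceded $t^*$, we would have $x_{t^*}\le5D/3+1<2D$.

So at least $D/(12P)$ long steps precede $t^*$. By (18) and (19), each multiplies $\|a\|$ by at least $e^{D/2}$. Hence
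$$
\log\|a_{t^*}\|\ge\log\|a_0\|+\frac{D^2}{24P}-4PT\ge\log\|a_0\|+\frac{D^2}{600P}>0
$$
for large $D$.

Thus, for every $t\le T$,
$$
\max_i\|\mu_i^{(t)}\|\ge\max\{\|a_t\|,\|b_t\|\}\ge e^{-2D}.
$$
Given a large $t$, take $D=\lceil10P\sqrt t\rceil$, so that $t\le T$. By (20), $\mathcal L(\mu^{(t)})\ge e^{-8D}/128\ge\sigma^{81\sqrt t}$. ∎

### D.3 Proof of Theorem 3.4(ii)

We maintain the invariant that epoch $k\ge0$ starts with $\|a\|,\|b\|\le r:=\sigma^{1+k/2}$.

First take $2k+10$ steps with $\hat\gamma=1$. While $\|b\|\le2r$, (17) gives
$$
\|a^+\|\le(\sigma+5r^2)\|a\|\le\sqrt\sigma\,\|a\|,\qquad\|b^+\|\le(1+2\|a\|^2)\|b\|.
$$
So $\|b\|\le2r$ throughout, and afterwards $\|a\|\le\sigma^{k+5}r=(\sigma r)^3$.

If now $\|b\|\le\sigma r$, end the epoch. Otherwise take one step with $\hat\gamma=1/\kappa$. From $\tanh^2z\ge z^2-z^4$ we get $\kappa\ge\|b\|^2-10\|b\|^4\ge\|b\|^2/2$. Also $\kappa\le2\|b\|^2$. Hence $1\le\gamma\le3/\|b\|^2$, and (17) yields
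$$
\|a^+\|\le\frac{6\|a\|}{\|b\|^2}\le6\sigma r,\qquad\|b^+\|\le\sigma\|b\|+\frac{3\|a\|^2}{\|b\|}\le3\sigma r .
$$
Since $6\sigma\le\sqrt\sigma$, the invariant holds for epoch $k+1$.

By (16), the loss during epoch $k$ is at most $\frac52r^2\le\sigma^{k+1}$. The epoch ends by time $\sum_{i=0}^k(2i+11)\le(k+6)^2$. So any time $t$ in it has $k\ge\sqrt t-6$, and $\mathcal L(\mu^{(t)})\le\sigma^{\sqrt t-5}$. ∎
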